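# The Price of a Translation-Equivariant Eigenmap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Convolutional Gaussian Neural Process (ConvGNP) computes $r$ features at every target and predicts covariances by taking inner products. We ask how large $r$ must be once the domain is larger than the receptive field. For Gaussian process data on a grid, we determine the optimal value of the neural process objective over all such models. With $N$ targets and $r\sim\alpha N$, the optimal loss per target converges to an explicit number $\Phi(\alpha)$, which is positive for every $\alpha$. For $r\gg N$, the optimal total loss is asymptotic to $\tau^2N^2/(4r)$, where $\tau$ is the number of posterior degrees of freedom per target. Bounded loss therefore requires rank of order $N^2$, although the covariance matrix is only $N\times N$. The optimum is attained by hashing the observed values into random features. A fixed rotation of the features preserves the equivariance of the predictions and reduces the required rank to $(1+o(1))N$.

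**Outline.** Section 1 poses the question, and Section 2 sets up the model. Section 3 states the main theorems. Section 4 establishes the lower bounds and Section 5 the matching upper bounds. Section 6 shows how to avoid the price. Longer proofs are in the appendices.

**Attributions and relationship to prior work.** The ConvGNP is due to Markou et al. (2022). Bruinsma (2022, Section 5.5), henceforth *the thesis*, studies it through eigenmaps. The thesis shows that the model cannot represent the prior and leaves open what else is lost. Recent theory compares the function classes of neural process architectures (Young, 2026a) and bounds the error of latent-variable models (Young, 2026b). We know of no quantitative result on equivariant eigenmaps. For graphs, it is known qualitatively that equivariant features of single nodes miss pairwise structure and that random features recover it (Srinivasan and Ribeiro, 2020).

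Our lower bound starts from the inequality of Welch (1974). Its sharp form adapts the interpolation method (Guerra and Toninelli, 2002; Franz and Leone, 2003; Bayati et al., 2013). Our upper bound combines feature hashing (Weinberger et al., 2009) with the Marchenko–Pastur law. Section 6 borrows canonicalisation (Kaba et al., 2023) and rotary embeddings (Su et al., 2024); see Chen et al. (2026) for related features in neural processes. The contributions of this paper are Theorems 3.1 and 3.2 and the inequality behind them, Lemma 4.1.

## 1 Introduction

An *eigenmap* writes a predicted covariance as an inner product:

$$k(D)(x,x')=\langle\psi(D)(x),\psi(D)(x')\rangle .$$

The ConvGNP lets a convolutional network produce $\psi$. This imposes three constraints: $\psi$ is translation equivariant, it has a finite receptive field $\rho$, and it takes values in $\mathbb R^r$. Equivariance and a finite receptive field are meant to make a model scale to large domains (Theorem 5.7 of the thesis). What do they cost when they are imposed on the eigenmap?

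A short calculation suggests that the cost is high. Take two targets which are farther apart than $\rho$, and pretend that the data near them are exactly independent. By equivariance, their features are then independent and identically distributed. Writing $C$ for the second moment matrix of a feature,

$$\mathbb E\langle\psi(D)(x),\psi(D)(x')\rangle^2=\operatorname{tr}C^2\ge(\operatorname{tr}C)^2/r .$$

The true covariance between these targets is nearly zero. The model cannot predict zero, because the two targets cannot agree to use different channels. We call this a *collision*, and among $N$ targets there are about $N^2$ pairs which can collide.

This calculation proves nothing about the training objective. A model might use sparse features, concentrate its collisions in a few directions where the logarithmic loss is forgiving, or move variance into its noise term. We optimise over all such strategies. Table 1 shows one consequence.

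**Table 1:** Rank required for total loss at most $\varepsilon$ on $N=L^d$ targets.

| Covariance | Receptive field | Rank |
|---|---|---|
| Arbitrary low-rank factor | Unrestricted | At most $N$ |
| Equivariant eigenmap (ConvGNP) | Between $(\log L)^4$ and $o(L)$ | $(1+o(1))\,\tau^2N^2/(4\varepsilon)$ |
| Rotary eigenmap (Model 6.2) | $(\log L)^4$ | At most $(1+o(1))N$ |

## 2 Technical Preliminaries

Inputs lie on the grid $\mathbb Z^d$, with distance measured in the maximum norm. The ground truth $f$ is a zero-mean stationary Gaussian process with covariance function $k_0$.

**Assumption 2.1** (Kernel). *We have $|k_0(t)|\le Ce^{-c|t|}$, and $k_0(t)\ne0$ for some $t\neq0$.*

This covers the exponentiated quadratic, Matérn and weakly periodic kernels used in the thesis.

Let $V=\{1,\dots,L\}^d$ and $N=L^d$. Every site of $V$ is a target. Every site of $V$ also enters the context set $D$ independently with probability $p\in(0,1]$. All context and target outputs carry independent $\mathcal N(0,\sigma^2)$ noise.

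Let $K$ be convolution with $k_0$ on $\ell^2(\mathbb Z^d)$, and let $\hat k$ be its Fourier symbol. The *mask* $Z$ is the diagonal projection onto the context inputs. Define

$$\Gamma(Z)=KZ(ZKZ+\sigma^2I)^{-1}Z,\qquad \Sigma(Z)=\sigma^2I+K-\Gamma(Z)K. \tag{1}$$

A subscript $U$ denotes restriction to a set of sites $U$. If $y$ is the vector of context outputs, padded with zeros, then the posterior over the target outputs is $\mathcal N((\Gamma y)_V,\Sigma_V)$.

Conditioning reduces covariance, so $\Sigma(I)\preceq\Sigma(Z)\preceq\Sigma(0)$. The spectrum of $\Sigma(Z)$ therefore lies in $[\lambda_*,\lambda^*]$, where

$$\lambda_*=\sigma^2+\frac{\sigma^2\min\hat k}{\sigma^2+\min\hat k},\qquad\lambda^*=\sigma^2+\max\hat k .$$

**Definition 2.2** (Local ConvGNP). *A local ConvGNP of rank $r$ and receptive field $\rho$ consists of a mean $\mu(D)(x)\in\mathbb R$, an eigenmap $\psi(D)(x)\in\mathbb R^r$, and a noise variance $s>0$. The maps $\mu$ and $\psi$ are measurable and translation equivariant, and their values at $x$ depend only on the context points within distance $\rho/2$ of $x$. The prediction is*

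$$\mathcal N(\mu_V,\hat\Sigma),\qquad\hat\Sigma=S+\Psi\Psi^{\mathsf T},$$

*where $\Psi$ has rows $\psi(D)(x)$ for $x\in V$, and $S=sI$. In the heterogeneous variant, $S$ is diagonal, with entries given by another positive map of the same kind.*

**Definition 2.3** (Loss). *The loss $\mathcal L$ of a model is the expected Kullback–Leibler divergence of the posterior with respect to the prediction. Its infimum over all local ConvGNPs is $\mathcal L^*$, and its infimum over the heterogeneous variant is $\mathcal L^*_{\rm het}$.*

This loss is the neural process objective (Definition 3.10 of the thesis) for our task distribution. For covariance matrices $A$ and $H$, we write $\mathrm{KL}(A,H)$ for the divergence between the corresponding zero-mean Gaussians.

Throughout, $L\to\infty$ with $d,p,\sigma,k_0$ fixed, and

$$(\log L)^4\le\rho\le L/8,\qquad\log r=O(\log L).$$

Our lower bounds automatically cover smaller receptive fields. A quantity is *negligible* if it is $O(L^{-q})$ for every $q$.

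Call an operator-valued map $A(Z)$ *$m$-local* if it commutes with translations and if, for every $x$, row $x$ is supported within distance $m$ of $x$ and depends only on the mask within that distance.

**Lemma 2.4** (Locality). *Let $a$ be real and analytic on a neighbourhood of $[\lambda_*,\lambda^*]$. There are $m$-local maps $A_m$ and $\Gamma_m$, with $A_m$ symmetric, such that for all masks*

$$\|A_m-a(\Sigma)\|+\|\Gamma_m-\Gamma\|\le Ce^{-cm^{1/3}} .$$

Let $\tilde Z$ be the mask which includes every site of $\mathbb Z^d$ independently with probability $p$. Define the *density of states* $\nu$ by $\int h\,\mathrm d\nu=\mathbb E[h(\Sigma(\tilde Z))(0,0)]$.

**Lemma 2.5** (Density of states).

1. *Let $U\subseteq V$ be cubes whose sides tend to infinity. For continuous $h$, we have $|U|^{-1}\operatorname{tr}h(\Sigma_U)\to\int h\,\mathrm d\nu$ in probability. For polynomials $q$, we have $\|q(\Sigma)_U-q(\Sigma_U)\|_F^2=o(|U|)$ uniformly in the mask.*
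2. *The support of $\nu$ has minimum $\lambda_*$ and is not a single point.*

**Lemma 2.6** (Comparison). *Let $A,A',H$ be positive-definite $n\times n$ matrices with $(1-\epsilon)A\preceq A'\preceq(1+\epsilon)A$ and $\epsilon\le\frac12$. Then*

$$|\mathrm{KL}(A',H)-\mathrm{KL}(A,H)|\le2\epsilon\,(\mathrm{KL}(A,H)+n).$$

*Proofs.* See Appendix A. □

## 3 The Optimal ConvGNP

For $\kappa\ge0$ and $t>0$, set $\chi(\kappa)=\kappa-\log(1+\kappa)$ and

$$g_\kappa(t)=\tfrac12\min_{0<u\le1}\big[tu-1-\log(tu)+\kappa(1-u)\big].$$

The minimiser is $u=1/(1+(t-1-\kappa)_+)$, which gives

$$g_\kappa(t)=\begin{cases}\frac12(t-1-\log t)&\text{if }t\le1+\kappa,\\[2pt] \frac12(\kappa+\log(1-\kappa/t))&\text{if }t>1+\kappa.\end{cases}$$

In $t$, this function decreases on $(0,1]$ and increases on $[1,\infty)$. In $\kappa$, it is concave and nonnegative, so

$$g_{\theta\kappa}\ge\theta g_\kappa\quad\text{for }0\le\theta\le1. \tag{2}$$

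Define

$$J_\alpha(s,\kappa)=\int g_\kappa(\lambda/s)\,\nu(\mathrm d\lambda)-\frac\alpha2\chi(\kappa),$$

$$\Phi(\alpha)=\min_{s\in[\lambda_*,\lambda^*]}\ \max_{\kappa\ge0}J_\alpha(s,\kappa),\qquad\tau=\int\Big(1-\frac{\lambda_*}\lambda\Big)\nu(\mathrm d\lambda).$$

Since $\nu$ is not a point mass, $\tau>0$. For the same reason, (2) and $\chi(\kappa)\le\kappa^2/2$ give $\Phi(\alpha)>0$ for every finite $\alpha$.

**Theorem 3.1** (Optimal loss). *Suppose that $\rho=o(L)$.*

1. *If $r/N\to\alpha\in[0,\infty)$, then $\mathcal L^*/N\to\Phi(\alpha)$.*
2. *If $r/N\to\infty$, then $\mathcal L^*=(1+o(1))\,\dfrac{\tau^2N^2}{4r}$.*

The experiments in the thesis use heterogeneous noise. This can change the constant, but not the order.

**Theorem 3.2** (Heterogeneous noise). *$\mathcal L^*_{\rm het}$ is bounded above and below by constant multiples of $N\min(1,N/r)$ for all large $L$.*

*Proofs.* Combine Propositions 4.3 and 5.1. For the upper bound in Theorem 3.2, use $\mathcal L^*_{\rm het}\le\mathcal L^*$ and pass to subsequences on which $r/N$ converges in $[0,\infty]$. □

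Three consequences are worth noting.

First, $\Phi(0)$ is the loss per target of the best independent prediction with constant variance. Hence, with scalar noise, an eigenmap of rank $o(N)$ asymptotically gains nothing per target.

Second, taking $r$ proportional to $N^2$ in Theorem 3.1.(2) gives the middle row of Table 1. For example, if $p=1$ and $\min\hat k=0$, then $\tau$ is the average of $\hat k/(2\hat k+\sigma^2)$ over all frequencies.

Third, while $N\ll r$, the optimal loss grows quadratically with the size of the domain. Theorem 5.7 of the thesis gives linear growth, but it assumes that the predictions themselves are local. A local eigenmap does not deliver that property.

## 4 Collisions Between Distant Targets

We cut the domain into blocks which are too far apart to communicate. We then split the loss into a sum over blocks and one interaction term $\Delta$. The following lemma bounds the interaction in terms of the degrees of freedom which the model uses. It makes no moment assumptions.

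**Lemma 4.1** (Collision inequality). *Let $M_1,\dots,M_B$, with $B\ge2$, be random positive semi-definite $r\times r$ matrices. Suppose that their joint law is within total variation distance $\delta$ of an i.i.d. law. Set*

$$X=I+\sum_bM_b,\qquad X_{-b}=X-M_b,\qquad \mathrm{df}=r-\operatorname{tr}X^{-1},$$

$$\Delta=\log\det X-\sum_b(\log\det X-\log\det X_{-b}).$$

*Then, for all $\kappa\ge0$,*

$$\mathbb E\Delta\ge\Big(1-\frac1B\Big)\kappa\,\mathbb E[\mathrm{df}]-r\Big(\chi(\kappa)+\frac{\kappa^3}B+\delta(B+\kappa)^2\Big).$$

*Proof.* See Appendix B.1. □

With $\delta=0$ and $B\to\infty$, the best choice of $\kappa$ gives $r(-t-\log(1-t))$, where $t=\mathbb E[\mathrm{df}]/r$. The same expression appears in the Marchenko–Pastur law, which is why Gaussian features turn out to be optimal.

Fix $n\ge2$ and let $B=n^d$. Place $B$ disjoint cubes of side $\lfloor L/n\rfloor$ in $V$, and trim $\rho$ sites from every face. Call the resulting blocks $U_1,\dots,U_B$, assume that they are nonempty, and write $S_b=S_{U_b}$.

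**Proposition 4.2** (Block bound). *Let $\kappa$ range over a bounded set. There is a negligible $\epsilon$ such that every heterogeneous local ConvGNP satisfies*

$$\mathcal L\ge(1-\epsilon)\Big(1-\frac1B\Big)\sum_b\mathbb E\operatorname{tr}g_\kappa\big(S_b^{-1/2}\Sigma_{U_b}S_b^{-1/2}\big)-\frac r2\Big(\chi(\kappa)+\frac{\kappa^3}B\Big)-\epsilon .$$

*Proof.* See Appendix B.2. □

**Proposition 4.3** (Lower bounds). *The lower bounds in Theorems 3.1 and 3.2 hold.*

*Proof.* See Appendix B.3. □

The proofs use equivariance only for translations between blocks. They therefore also cover strided networks such as U-Nets, provided that the total stride is $o(L)$: take the spacing of the blocks to be a multiple of the stride.

## 5 Random Eigenmaps

To match the lower bound, we attach an independent Gaussian vector $\omega_z\in\mathbb R^r$ to every site and set

$$\psi(D)(x)=\sum_zA_m(x,z)\,\omega_z, \tag{3}$$

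where $A_m$ is a local approximation of $a(\Sigma)$. For the optimal pair $(s,\kappa)$, the right filter is

$$a(\lambda)^2=(1+\kappa)\big(\lambda-(1+\kappa)s\big)_+ . \tag{4}$$

This filter discards the eigenvalues below a water level, because representing them would cause more collisions than they are worth.

A ConvGNP is deterministic, so the vectors $\omega_z$ must come from the data. We extract them from the low-order digits of the context outputs.

**Proposition 5.1** (Upper bounds). *The upper bounds in Theorem 3.1 hold, also without the condition $\rho=o(L)$.*

*Proof.* See Appendix C. □

Using the outputs can be unavoidable, even though the true covariance does not depend on them. If $p=1$, an eigenmap which ignores the outputs is constant on the blocks. There it has rank one, so the proof of Proposition 4.3 shows that its loss per target is at least $\Phi(0)-o(1)$, whatever $r$ is.

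**A word of caution.** The theorems describe the best that any network can do, at any width and depth. We do not claim that training finds the hash in (3).

## 6 Rotary Eigenmaps

The thesis suggests that a suitable equivariant eigenmap might simply not exist. In our setting, this happens only for the empty context set.

**Proposition 6.1** (Equivariance alone is free). *On nonempty context sets, the posterior kernel map has a translation-equivariant eigenmap with values in $\ell^2(\mathbb Z^d)$.*

*Proof.* Let $z(D)$ be the lexicographically first context input, and let $A=(\Sigma-\sigma^2I)^{1/2}$. Set $\psi(D)(x)=(A(x,z(D)+u))_{u\in\mathbb Z^d}$. Its inner products are the entries of $A^2$. It is equivariant because $z(D)$ moves with $D$. □

This eigenmap is not local. To keep locality, we instead let translations act on the channels.

**Model 6.2** (Rotary ConvGNP). *Let $P=L+\rho$, and index the $r=P^d$ channels by $(\mathbb Z/P\mathbb Z)^d$. Let $R_x$ shift the channels cyclically by $x$. With $\mu,\psi,s$ as in Definition 2.2, predict the covariance*

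$$k(D)(x,x')=\langle R_x\psi(D)(x),R_{x'}\psi(D)(x')\rangle .$$

Since $R_x^{\mathsf T}R_{x'}=R_{x'-x}$, the predictions remain exactly translation equivariant.

**Proposition 6.3** (Rotation removes the price). *Some rotary ConvGNP has negligible loss. Its predicted covariance is within a negligible operator norm of $\Sigma_V$ for every context set, including the empty one.*

*Proof.* Apply Lemma 2.4 with $m=\lfloor\rho/2\rfloor$, $s=\sigma^2/2$ and $a(\lambda)=\sqrt{\lambda-s}$. Set

$$\mu=\Gamma_my,\qquad\psi(D)(x)=\sum_uA_m(x,x+u)\,e_u ,$$

where $e_u$ are the standard basis vectors. Then $R_x\psi(D)(x)=\sum_zA_m(x,z)e_{z\bmod P}$. The sites within distance $m$ of $V$ are distinct modulo $P$, so $\hat\Sigma=sI+(A_m^2)_V$. This differs negligibly from $\Sigma_V$. Lemma 2.6 bounds the covariance part of the loss, and Lemma 2.4 bounds the mean part. □

## 7 Conclusion

We determined the best performance of the ConvGNP on domains larger than its receptive field. Distant targets cannot coordinate their use of the channels, and Gaussian hashing is asymptotically the best response. The resulting loss is $N\Phi(r/N)$ when $r$ is proportional to $N$, and $\tau^2N^2/(4r)$ when $r$ is much larger. A fixed rotation of the channels removes this loss at rank about $N$.

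The analysis has three limitations. It assumes a Gaussian ground truth with inputs on a grid. For heterogeneous noise, it determines the order of the loss but not the constant. Finally, it does not cover receptive fields comparable to the whole domain.

## A Proofs for Section 2

**Proof of Lemma 2.4.** The product of an $m$-local and an $m'$-local map is $(m+m')$-local. For a large integer $j$, make three replacements. Each costs at most $Ce^{-cj}$ in operator norm, uniformly in $Z$.

First, cut $k_0$ off at distance $j$. Second, replace the inverse in (1) by $j$ terms of its Neumann series around $\lambda^*I$. This series converges geometrically, because $ZKZ+\sigma^2I$ has spectrum in $[\sigma^2,\lambda^*]$. Third, replace $a$ by a polynomial of degree $j$ which approximates it geometrically well on a neighbourhood of $[\lambda_*,\lambda^*]$.

By Cauchy's integral formula, applying $a$ increases the first two errors by at most a constant factor. The result is $Cj^3$-local. □

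**Proof of Lemma 2.5.** (1): Let $\Sigma_m$ be the local approximation for $a(\lambda)=\lambda$. Replacing $\Sigma$ by $\Sigma_m$ changes $q(\Sigma)_U$ and $q(\Sigma_U)$ by amounts which vanish in norm as $m\to\infty$.

After the replacement, the two matrices have the same rows at all sites farther than $m\deg q$ from the complement of $U$. Their diagonal entries there form a bounded, stationary, finitely dependent field. Apply the law of large numbers and let $m\to\infty$. The Weierstrass theorem extends the first claim to continuous $h$.

(2): The operator $\Sigma(I)$ is a convolution with symbol $\sigma^2+\sigma^2\hat k/(\sigma^2+\hat k)$. This symbol is continuous and nonconstant, with minimum $\lambda_*$. Let $h\ge0$ be continuous and positive somewhere on its range. Then $h(\Sigma(I))(0,0)>0$.

By Lemma 2.4 and the Weierstrass theorem, $h(\Sigma(\tilde Z))(0,0)$ is also positive whenever $\tilde Z$ includes a large enough cube around the origin. This event has positive probability. Hence the support of $\nu$ contains the range of the symbol. □

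**Proof of Lemma 2.6.** We have

$$2\,\mathrm{KL}(A,H)=\operatorname{tr}H^{-1}A-n+\log\det H-\log\det A .$$

Applying $t\le2(t-1-\log t)+2$ to the eigenvalues of $H^{-1}A$ gives $\operatorname{tr}H^{-1}A\le4\,\mathrm{KL}(A,H)+2n$. Replacing $A$ by $A'$ changes the trace by at most $\epsilon$ times this amount. It changes the log-determinant by at most $2\epsilon n$. □

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

We exchange the matrices $M_b$ for $hI$ one at a time, where $h=\kappa/B$. For $\mathcal J\subseteq\{1,\dots,B\}$, let

$$F(\mathcal J)=\log\det\Big(\big(1+h(B-|\mathcal J|)\big)I+\sum_{b\in \mathcal J}M_b\Big),$$

and let $F_j$ be the average of $F(\mathcal J)$ over all sets of size $j$. Summation by parts gives

$$F_0=F_B-B(F_B-F_{B-1})+\sum_{j=1}^{B-1}j\,(F_{j+1}-2F_j+F_{j-1}). \tag{5}$$

**End points.** We have $F_0=r\log(1+\kappa)$ and $F_B=\log\det X$. Moreover,

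$$BF_{B-1}\le\sum_b\big(\log\det X_{-b}+h\operatorname{tr}X_{-b}^{-1}\big).$$

Write $X_{-b}^{-1}-X^{-1}=X_{-b}^{-1/2}GX_{-b}^{-1/2}$. Here $G\succeq0$ and $\operatorname{tr}G=\operatorname{tr}M_bX^{-1}$. Since $X_{-b}\succeq I$, it follows that

$$\operatorname{tr}X_{-b}^{-1}\le\operatorname{tr}X^{-1}+\operatorname{tr}M_bX^{-1}.$$

As $\sum_b\operatorname{tr}M_bX^{-1}=\mathrm{df}$, we obtain

$$F_B-B(F_B-F_{B-1})\le\Delta+\kappa r-\Big(1-\frac1B\Big)\kappa\,\mathrm{df}. \tag{6}$$

**Second differences.** The $j$th second difference in (5) is the average of

$$F(\mathcal J\cup\{b,b'\})-F(\mathcal J\cup\{b\})-F(\mathcal J\cup\{b'\})+F(\mathcal J) \tag{7}$$

over all $\mathcal J$ of size $j-1$ and all distinct $b,b'\notin \mathcal J$. Fix one such triple, and put

$$Y=\big(1+h(B-j-1)\big)I+\sum_{i\in \mathcal J}M_i\succeq I .$$

For $A,A'\succeq0$, define $G_A=I-Y^{1/2}(Y+A)^{-1}Y^{1/2}$ and

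$$\mathcal I(A,A')=\log\frac{\det(Y+A)\det(Y+A')}{\det Y\,\det(Y+A+A')}=-\log\det(I-G_AG_{A'}).$$

To check the last equality, conjugate by $Y^{-1/2}$ and use $I+A+A'=(I+A)(I+A')-AA'$.

The eigenvalues of $G_AG_{A'}$ lie in $[0,\|G_{A'}\|]\subset[0,1)$. Therefore

$$\operatorname{tr}G_AG_{A'}\le\mathcal I(A,A')\le\frac{\operatorname{tr}G_AG_{A'}}{1-\|G_{A'}\|}.$$

Write $G=G_{M_b}$, $G'=G_{M_{b'}}$ and $H=G_{hI}$, and note that $\|H\|\le h/(1+h)$. Expression (7) equals

$$-\mathcal I(M_b,M_{b'})-\mathcal I(hI,hI)+\mathcal I(M_b,hI)+\mathcal I(M_{b'},hI).$$

It is therefore at most

$$-\operatorname{tr}GG'-\operatorname{tr}H^2+(1+h)\operatorname{tr}(G+G')H=-\xi+(2h+h^2)\operatorname{tr}H^2\le-\xi+2h^3r,$$

where

$$\xi=\operatorname{tr}\big[(G-(1+h)H)(G'-(1+h)H)\big].$$

Under an i.i.d. law, the two symmetric factors in $\xi$ are i.i.d. given $(M_i)_{i\in \mathcal J}$. The conditional expectation of $\xi$ is then a squared Frobenius norm, so it is nonnegative. Since $|\xi|\le r(1+h)^2$, the actual law satisfies $\mathbb E\xi\ge-2\delta r(1+h)^2$.

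Insert these pathwise bounds and (6) into (5). This bounds $\Delta$ from below by a bounded random variable. Take expectations and use $\sum_{j<B}j\le B^2/2$. □

### B.2 Proof of Proposition 4.2

**Reduction to blocks.** Let $U=\bigcup_bU_b$. Marginalising to $U$ and dropping the mean term can only lower the divergence, so

$$\mathcal L\ge\mathbb E\,\mathrm{KL}(\Sigma_U,\hat\Sigma_U).$$

Let $\bar\Sigma=\bigoplus_b\Sigma_{U_b}$. The $\rho$-local approximation of $\Sigma$ has no entries between different blocks, so $\|\Sigma_U-\bar\Sigma\|$ is negligible. Since $\bar\Sigma\succeq\sigma^2I$, Lemma 2.6 lets us replace $\Sigma_U$ by $\bar\Sigma$. The cost is a factor $1-\epsilon$ and a term $\epsilon$, with $\epsilon$ negligible.

**Splitting the loss.** Let $\Psi_b$ consist of the rows of $\Psi$ in $U_b$. Put $M_b=\Psi_b^{\mathsf T}S_b^{-1}\Psi_b$ and

$$H_b=S_b+\Psi_bX_{-b}^{-1}\Psi_b^{\mathsf T}.$$

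By the Woodbury identity, $H_b^{-1}$ is the $b$th diagonal block of $\hat\Sigma_U^{-1}$, and

$$\operatorname{tr}(I-S_bH_b^{-1})=\operatorname{tr}M_bX^{-1}.$$

By the matrix determinant lemma,

$$\det\hat\Sigma_U=\det S_U\det X,\qquad\det H_b=\det S_b\,\det X/\det X_{-b}.$$

Hence

$$\mathrm{KL}(\bar\Sigma,\hat\Sigma_U)=\sum_b\mathrm{KL}(\Sigma_{U_b},H_b)+\tfrac12\Delta,\qquad\mathrm{df}=\sum_b\operatorname{tr}(I-S_bH_b^{-1}). \tag{10}$$

**Independence.** By equivariance and locality, every $M_b$ is the same function of the translated context within distance $\rho/2$ of $U_b$. These neighbourhoods lie in $V$ and are more than $\rho$ apart.

The masks on them are i.i.d. The covariance of the noisy outputs on them is at least $\sigma^2I$, and it is within operator norm $Ce^{-c\rho}$ of its block-diagonal part. Lemma 2.6 and Pinsker's inequality show that Lemma 4.1 applies with negligible $\delta$.

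**One block.** Let $\kappa'=(1-1/B)\kappa$. By (10) and Lemma 4.1, it remains to bound

$$\mathrm{KL}(\Sigma_{U_b},H_b)+\tfrac{\kappa'}2\operatorname{tr}(I-S_bH_b^{-1}). \tag{11}$$

Set $Q=S_b^{1/2}H_b^{-1}S_b^{1/2}$, so that $0\prec Q\preceq I$. Work in an eigenbasis of $S_b^{-1/2}\Sigma_{U_b}S_b^{-1/2}$, with eigenvalues $t_i$. Hadamard's inequality gives $\det Q\le\prod_iQ_{ii}$. Thus (11) is at least

$$\tfrac12\sum_i\big[t_iQ_{ii}-1-\log(t_iQ_{ii})+\kappa'(1-Q_{ii})\big]\ge\sum_ig_{\kappa'}(t_i).$$

Finish with (2). □

### B.3 Proof of Proposition 4.3

**Scalar noise.** Consider any sequence of models. Moving $s$ to the nearest point of $[\lambda_*,\lambda^*]$ only lowers the right-hand side in Proposition 4.2. We may therefore pass to a subsequence on which the noise variance in that bound converges to some $s\in[\lambda_*,\lambda^*]$. Since $\rho=o(L)$, the blocks cover a fraction $1-o(1)$ of $V$.

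Suppose that $r/N\to\alpha$. Fix $\kappa$, apply Lemma 2.5, and then let $B\to\infty$. This gives $\liminf\mathcal L/N\ge J_\alpha(s,\kappa)$. Maximising over $\kappa$ gives at least $\Phi(\alpha)$.

Suppose instead that $r/N\to\infty$, and take $\kappa=\tau N/r$. For fixed $\kappa_0>0$, inequality (2) gives $g_\kappa\ge(\kappa/\kappa_0)g_{\kappa_0}$ for large $L$. Using $\chi(\kappa)\le\kappa^2/2$ and letting $B\to\infty$, we find

$$\liminf\frac{r\mathcal L}{N^2}\ge\tau\int\frac{g_{\kappa_0}(\lambda/s)}{\kappa_0}\,\nu(\mathrm d\lambda)-\frac{\tau^2}4 .$$

As $\kappa_0\downarrow0$, the integrand increases to $\frac12(1-s/\lambda)$ for $\lambda\ge s$, and to infinity for $\lambda<s$. By Lemma 2.5.(2), the integral tends to $\tau/2$ if $s=\lambda_*$, and to infinity otherwise. The lower limit is therefore at least $\tau^2/4$.

**Heterogeneous noise.** Fix a block, abbreviate $\Sigma'=\Sigma_{U_b}$, and let

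$$W=\operatorname{tr}g_1(S_b^{-1/2}\Sigma'S_b^{-1/2}).$$

We claim that the squares of the off-diagonal entries of $\Sigma'$ sum to at most $CW$.

We have $g_1(t)\ge c$ outside $(\frac12,2)$, and $g_1(t)\ge c(1-1/t)^2$ inside. Splitting the spectrum of $\Sigma'^{-1/2}S_b\Sigma'^{-1/2}$ accordingly gives

$$\Sigma'-S_b=E_1+E_2,\qquad\|E_1\|_F^2\le CW,\qquad\operatorname{rank}E_2\le CW .$$

By eigenvalue interlacing, at most $CW$ diagonal entries of $S_b$ lie outside $[\lambda_*/2,2\lambda^*]$. Clip the entries to this interval, and call the result $S'$. Then $\Sigma'-S'=E_1+E_3$, where $\operatorname{rank}E_3\le CW$, and $\|\Sigma'-S'\|\le2\lambda^*$. With $\Pi$ the projection onto the range of $E_3$,

$$\|\Sigma'-S'\|_F^2=\|\Pi(\Sigma'-S')\|_F^2+\|(I-\Pi)E_1\|_F^2\le CW .$$

Since $S'$ is diagonal, this proves the claim.

The symbol of $\Sigma(I)$ is nonconstant, so $\Sigma(I)(0,t)\ne0$ for some $t\ne0$. By Lemma 2.4, $|\Sigma(Z)(x,x+t)|\ge c$ whenever the mask includes a cube of some fixed size around $x$. Hence $\mathbb EW\ge c|U_b|$.

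Now take $n=2$, so that $|U_b|\ge cN$. For $\kappa\le1$, Proposition 4.2 and (2) give

$$\mathcal L\ge c\kappa N-r\kappa^2-\epsilon .$$

Choose $\kappa$ to be a small constant multiple of $\min(1,N/r)$. □

## C Proofs for Section 5

### C.1 The construction

Fix $s>0$ and a function $a$ as in Lemma 2.4. Let $m=\lfloor\rho/8\rfloor$ and $\mu=\Gamma_my$. The mean contributes at most $\mathbb E\|(\Gamma-\Gamma_m)y\|^2/(2s)$ to the loss, which is negligible.

Let $\Theta$ be a measurable map which turns a uniform variable on $[0,1)$ into a field of i.i.d. $\mathcal N(0,I_r/r)$ vectors indexed by $\mathbb Z^d$. For a site $z$, let $z'$ be the nearest context input within distance $3m$, with ties broken by a fixed ordering of $z'-z$. Put

$$\omega_z=\Theta(\{My_{z'}\})_{z-z'},$$

where the braces denote the fractional part and $M$ is a large number. If there is no such $z'$, put $\omega_z=0$. Then (3) is equivariant and has receptive field at most $\rho$.

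We may treat the vectors $\omega_z$ as i.i.d. Gaussian and independent of the mask. To see this, note that

$$\mathrm{KL}(\Sigma_V,sI+\Psi\Psi^{\mathsf T})\le CN+\|\Psi\|_F^2/(2s). \tag{12}$$

Fix $L$ and clip the vectors at a large radius. By (12) and dominated convergence, clipping changes the loss arbitrarily little, and it makes the covariance loss bounded. Given the mask, the fractional parts converge in total variation to i.i.d. uniform variables as $M\to\infty$. Finally, the probability that some relevant site has no $z'$ is at most $(L+2m)^d(1-p)^m$. By (12), this event contributes negligibly.

It therefore suffices to analyse

$$\hat\Sigma=sI+T^{1/2}\Omega\Omega^{\mathsf T}T^{1/2},\qquad T=(A_m^2)_V,$$

where $\Omega$ is an $N\times r$ matrix of i.i.d. $\mathcal N(0,1/r)$ entries, independent of the mask.

The clipped features are bounded measurable functions of finitely many observations. By Lusin's theorem, they can also be taken continuous, at an arbitrarily small cost.

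### C.2 Rank proportional to $N$

If $\alpha=0$, take $\psi=0$ and apply Lemma 2.5. For $\alpha>0$, we use the following form of the Marchenko–Pastur law (Silverstein and Bai, 1995; Tulino and Verdú, 2004; Couillet and Liao, 2022).

> Let $T_N\succeq0$ be $N\times N$ matrices with uniformly bounded norms, whose eigenvalue distributions converge to $\gamma$. Let $r/N\to\alpha\in(0,\infty)$ and $Q=I+T_N^{1/2}\Omega\Omega^{\mathsf T}T_N^{1/2}$. Let $\zeta\in(0,1]$ be the unique solution of
> $$\alpha(1-\zeta)=\int\frac{\zeta t}{1+\zeta t}\,\gamma(\mathrm dt).$$
> Then $\|\mathbb EQ^{-1}-(I+\zeta T_N)^{-1}\|\to0$, and
> $$\frac1N\mathbb E\log\det Q\to\int\log(1+\zeta t)\,\gamma(\mathrm dt)+\alpha(\zeta-1-\log\zeta).$$

Let $a$ be a polynomial. By Lemmas 2.4 and 2.5, $\|T-a(\Sigma_V)^2\|_F^2=o(N)$, and the eigenvalue distribution of $\Sigma_V$ converges to $\nu$ in probability. Apply the law to $T/s$, conditionally on the mask and along almost surely convergent subsequences. Bounded convergence gives

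$$\frac{2\mathcal L}N\to\int\Big(\frac{\lambda u}s-1-\log\frac{\lambda u}s\Big)\nu(\mathrm d\lambda)+\alpha(\zeta-1-\log\zeta), \tag{13}$$

where

$$u(\lambda)=\frac s{s+\zeta a(\lambda)^2},\qquad\alpha(1-\zeta)=\int(1-u)\,\mathrm d\nu .$$

The right-hand side of (13) is continuous in $a$ under uniform convergence. Its value at any continuous $a$ is therefore an upper bound for $\limsup2\mathcal L^*/N$.

Let $s$ attain the minimum in $\Phi(\alpha)$, let $\kappa$ maximise $J_\alpha(s,\cdot)$, and take $a$ as in (4). With $\zeta=1/(1+\kappa)$, the function $u(\lambda)$ is exactly the minimiser in the definition of $g_\kappa(\lambda/s)$. The derivative of $J_\alpha(s,\cdot)$ is nonnegative at zero, so it vanishes at the maximiser:

$$\int(1-u)\,\mathrm d\nu=\frac{\alpha\kappa}{1+\kappa}.$$

This is the equation for $\zeta$. Substituting it, the right-hand side of (13) becomes

$$2\int g_\kappa(\lambda/s)\,\nu(\mathrm d\lambda)-\frac{\alpha\kappa^2}{1+\kappa}+\alpha\Big(\log(1+\kappa)-\frac\kappa{1+\kappa}\Big)=2J_\alpha(s,\kappa)=2\Phi(\alpha).$$

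### C.3 Rank much larger than $N$

Take $s<\lambda_*$ and $a(\lambda)=\sqrt{\lambda-s}$. Then $\Sigma'=sI+T$ differs negligibly from $\Sigma_V$. By Lemma 2.6, it suffices to bound $\mathbb E\,\mathrm{KL}(\Sigma',\hat\Sigma)$.

Put $\tilde T=T(sI+T)^{-1}$ and

$$\Xi=\Sigma'^{-1/2}\hat\Sigma\,\Sigma'^{-1/2}-I=\tilde T^{1/2}(\Omega\Omega^{\mathsf T}-I)\tilde T^{1/2}.$$

With probability at least $1-2e^{-rt^2/2}$, all singular values of $\Omega$ are within $\sqrt{N/r}+t$ of one (Davidson and Szarek, 2001). Hence, for fixed $\eta\in(0,1)$, we have $\|\Xi\|\le\eta$ outside an event of negligible probability. By (12) and the Cauchy–Schwarz inequality, that event contributes negligibly.

If $\|\Xi\|\le\eta$ and $\xi_i$ are the eigenvalues of $\Xi$, then

$$\mathrm{KL}(\Sigma',\hat\Sigma)=\frac12\sum_i\Big(\log(1+\xi_i)-\frac{\xi_i}{1+\xi_i}\Big)\le\frac{\|\Xi\|_F^2}{4(1-\eta)^2}.$$

Given the mask,

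$$\mathbb E\|\Xi\|_F^2=\frac{(\operatorname{tr}\tilde T)^2+\operatorname{tr}\tilde T^2}r .$$

By Lemma 2.5, $N^{-1}\operatorname{tr}\tilde T\to\int(1-s/\lambda)\,\mathrm d\nu$ boundedly in probability. Letting $\eta\downarrow0$ and $s\uparrow\lambda_*$ gives $\limsup r\mathcal L^*/N^2\le\tau^2/4$. □
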